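\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\adam}{\textsc{Adam}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\sd}{\mathsf d}
\newcommand{\1}{\mathbf 1}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{Convergence of the Constant Stepsize ADAM Algorithm to Local Minimizers under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \adam\ with a constant stepsize $\gamma$ and averaging parameters satisfying $1-\alpha\sim a\gamma$, $1-\beta\sim b\gamma$. Barakat and Bianchi proved that, for $b\le 4a$ and under a stability condition, the time-averaged law of the iterates concentrates on the critical points of the objective as $n\to\infty$, then $\gamma\to0$. We show that for $b<2a$ the law of the \emph{last iterate} concentrates on the \emph{local minimizers}. The noise needs only a finite variance and a nondegenerate covariance at the critical points to be avoided. The objective may be any coercive analytic or definable function with locally Lipschitz gradient, so saddle points may be degenerate and non-isolated. A quantitative version, with a stretched exponential rate, holds without a stability condition. The constant $2$ is optimal. For $2a<b<4a$ and every finite $p$, we construct a stable problem with nondegenerate noise and bounded $p$-th moments on which the long-run law concentrates at a point that is not a local minimizer.
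\end{abstract}

\section{Introduction}

Let $F(x)=\bE f(x,\xi)$ be a non-convex function on $\bR^d$, accessible through the gradients of $f(\cdot,\xi_n)$ for iid samples $\xi_n$. The \adam\ algorithm \cite{KB} is a standard way to look for a local minimizer of $F$. It divides a moving average of these gradients by the square root of a moving average of their squares. The two averages have parameters $\alpha$ and $\beta$, and the stepsize $\gamma$ is constant.

The reference result on its long-run behavior is due to Barakat and Bianchi \cite{BB}. In the regime $1-\alpha\sim a\gamma$, $1-\beta\sim b\gamma$ with $b\le4a$, a stable run spends most of its time near the critical points of $F$. This leaves open whether these points are minimizers, and whether the time average is needed.

For stochastic gradient descent with sub-Gaussian noise, large deviations theory shows that the invariant laws select minimizers \cite{AIMM}. Under moment assumptions such as those of \cite{BB}, two effects compete. One large sample may eject the iterates from a minimizer after a time polynomial in $1/\gamma$, while a degenerate saddle may retain them for a polynomial time of arbitrarily high degree. We show that the ratio $b/a$ decides whether \adam\ selects minimizers on all such problems.

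\medskip
\noindent{\bf Contributions}
\begin{itemize}
\item For $b<2a$ and finite variance, the iterates reach a neighborhood of the local minimizers within $e^{C/\sqrt\gamma}$ steps and stay there up to time $e^{L(\gamma)/\sqrt\gamma}$, with high probability, where $L(\gamma)\to\infty$. No stability, global smoothness or strict saddle assumption is made (Th.~\ref{th:window}).
\item Under the stability condition of \cite{BB}, the last iterate converges in probability, in the long run, to the local minimizers (Th.~\ref{th:last}). We also give a sufficient condition for stability.
\item These conclusions fail for every $b>2a$, even if the noise has a bounded moment of any prescribed order. For $2a<b<4a$, the time-averaged law can concentrate at a saddle point (Th.~\ref{th:counter}).
\end{itemize}
Compared with \cite{BB}, we drop two hypotheses: the moment of order larger than two, and the positivity of the second moments at every point. We add two, on the critical set and on the noise at the saddles. The case $b=2a$ is left open.

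Section~\ref{sec:adam} describes the setting. The results are stated in Sections~\ref{sec:main} and~\ref{sec:threshold}, compared with the literature in Section~\ref{sec:related}, and proved in Sections~\ref{sec:proofs} and~\ref{sec:proofs-counter}.

\medskip
\noindent{\bf Notations.} Products, quotients, powers and inequalities of vectors are coordinatewise. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms, and $\sd(x,A)$ for the distance from $x$ to a set $A$. The symbols $\bE_n,\bP_n$ denote conditioning on $\cF_n=\sigma(\xi_1,\dots,\xi_n)$. The letters $c,C$ denote positive constants which may change from line to line. They never depend on $\gamma$, on the time index or on the current state.

\section{The \adam\ Algorithm}\label{sec:adam}

\subsection{Algorithm and Assumptions}

Fix $\varepsilon>0$ and $x_0\in\bR^d$, and set $m_0=v_0=0$. For $n\ge1$, let $g_n=\nabla f(x_{n-1},\xi_n)$ and
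\begin{equation}\label{eq:adam}
\begin{gathered}
m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,\\
\hat m_n=\frac{m_n}{1-\alpha^n},\qquad \hat v_n=\frac{v_n}{1-\beta^n},\qquad
x_n=x_{n-1}-\gamma\frac{\hat m_n}{\varepsilon+\sqrt{\hat v_n}} .
\end{gathered}
\end{equation}
The state $z_n=(x_n,m_n,v_n)$ lies in $\mathcal Z_+=\bR^d\times\bR^d\times[0,\infty)^d$. Our first assumption is the basic model of \cite{BB}.

\begin{assumption}\label{hyp:model}
The $\xi_n$ are iid copies of a random variable $\xi$ with values in a measurable space $\Xi$. The map $f$ is measurable and is $C^1$ in $x$. At some point $x$, both $f(x,\xi)$ and $\|\nabla f(x,\xi)\|^2$ are integrable. For each compact $K\subset\bR^d$ there is $C_K$ such that
\[
\bE\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le C_K\|x-y\|^2\qquad(x,y\in K).
\]
The function $F=\bE f(\cdot,\xi)$ is coercive.
\end{assumption}

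Then $\nabla F=\bE\nabla f(\cdot,\xi)$ is locally Lipschitz. Let $\cS=\{x:\nabla F(x)=0\}$, and let $\cM$ be the union of the connected components of $\cS$ that consist entirely of local minimizers.

\begin{assumption}\label{hyp:paths}
Each $x^*\in\cS$ has a neighborhood $U$ and a constant $C_*$ such that every $x\in U$ is joined to $x^*$ by a path of length at most $C_*$ on which $\|\nabla F\|\le C_*\|\nabla F(x)\|$.
\end{assumption}

This holds if the restriction of $F$ to each ball is definable in an o-minimal structure, in particular if $F$ is real analytic or semialgebraic (Lemma~\ref{lem:tame}).

\begin{assumption}\label{hyp:noise}
The covariance of $\nabla f(x,\xi)$ is positive definite for all $x\in\cS\setminus\cM$.
\end{assumption}

\subsection{Asymptotic Regime}

As in \cite{BB}, the parameters $\alpha,\beta\in[0,1)$ are functions of $\gamma$.

\begin{assumption}\label{hyp:regime}
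As $\gamma\downarrow0$, we have $(1-\alpha)/\gamma\to a\in(0,\infty)$ and $(1-\beta)/\gamma\to b\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Stability]\label{hyp:tight}
For some $\gamma_0>0$, the laws of the variables $z_n$, for $n\ge0$ and $\gamma<\gamma_0$, form a tight family.
\end{assumption}

We recall \cite[Th.~4.5]{BB}. Let Assumptions~\ref{hyp:model}, \ref{hyp:regime} and \ref{hyp:tight} hold with $b\le4a$. Suppose that $\bE\nabla f(x,\xi)^2>0$ for all $x$, and that
\begin{equation}\label{eq:moment}
\text{for each compact $K\subset\bR^d$ there is $p>2$ with }\ \sup_{x\in K}\bE\|\nabla f(x,\xi)\|^p<\infty .
\end{equation}
Then, for all $\delta>0$,
\begin{equation}\label{eq:BB}
\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bP\big(\sd(x_k,\cS)>\delta\big)=0 .
\end{equation}

\section{Convergence to Local Minimizers}\label{sec:main}

\begin{theorem}[Selection of minimizers]\label{th:window}
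Let Assumptions~\ref{hyp:model} to \ref{hyp:regime} hold with $b<2a$. There is $t_0>0$, depending only on $a,b$, with the following property. Put $n_0=\lceil t_0/\gamma\rceil$. For every compact $K\subset\mathcal Z_+$ and every $\delta>0$, there exist $C>0$ and a function $L$, with $L(\gamma)\to\infty$ as $\gamma\downarrow0$, such that the numbers
\[
N_-=e^{C/\sqrt\gamma},\qquad N_+=e^{L(\gamma)/\sqrt\gamma}
\]
satisfy the following for all small $\gamma$.
\begin{enumerate}
\item[i)] For every $n\ge n_0$, on the event $\{z_n\in K\}$,
\[
\bP_n\big(\sd(x_{n+k},\cM)\le\delta\ \text{ for all }N_-\le k\le N_+\big)\ge1-N_+^{-1}.
\]
\item[ii)] $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bP\big(z_k\in K,\ \sd(x_k,\cM)>\delta\big)\le N_+^{-1/2}$.
\end{enumerate}
Under \eqref{eq:moment} one can take $L(\gamma)=c\log(1/\gamma)$. Finally, there is a compact set $K$ such that $\bP(z_{n_0}\in K)\to1$ as $\gamma\downarrow0$.
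\end{theorem}

\begin{theorem}[Last iterate]\label{th:last}
Let Assumptions~\ref{hyp:model} to \ref{hyp:tight} hold with $b<2a$. For every $\delta>0$,
\begin{equation}\label{eq:last}
\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\bP\big(\sd(x_n,\cM)>\delta\big)=0 .
\end{equation}
\end{theorem}

Thus the average in \eqref{eq:BB} is removed and $\cS$ is replaced by $\cM$.

\medskip
\noindent{\bf Range of parameters.} The default values of \cite{KB} give $(1-\beta)/(1-\alpha)=0.01$, well below $2$. If $\nabla f$ is bounded on $K\times\Xi$ for each compact $K\subset\bR^d$, as for finite sums, then items i), ii) and Th.~\ref{th:last} hold for all $b<4a$ (Remark~\ref{rem:bounded}).

\medskip
\noindent{\bf Role of the noise.} Assumption~\ref{hyp:noise} cannot be replaced in Th.~\ref{th:window} by the coordinatewise condition $\bE\nabla f(x,\xi)^2>0$. Take $f((u,y),\xi)=(u+y)^2+((u-y)^2-1)^2+\xi(u+y)$, where $\xi$ is a symmetric sign. Iterates started on the diagonal remain on it, and the diagonal does not meet $\cM$.

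\medskip
\noindent{\bf Stability.} Th.~\ref{th:window} does not use Assumption~\ref{hyp:tight}. For Th.~\ref{th:last}, the following criterion is available.

\begin{proposition}\label{prop:tight}
Let Assumptions~\ref{hyp:model} and \ref{hyp:regime} hold with $b<4a$. Suppose that $\nabla F$ is Lipschitz, $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$ and $\sup_x\bE\|\nabla f(x,\xi)\|^8<\infty$. Then Assumption~\ref{hyp:tight} holds.
\end{proposition}

\section{Optimality of the Threshold}\label{sec:threshold}

\begin{theorem}[Concentration at a saddle]\label{th:counter}
Let Assumption~\ref{hyp:regime} hold with $b>2a$, and let $p\ge8$. There is a function $f$ on $\bR^2\times\Xi$ satisfying Assumptions~\ref{hyp:model} to \ref{hyp:noise} with the following properties. The gradient $\nabla f(x,\xi)$ has a uniformly bounded $p$-th moment and a uniformly positive definite covariance. The function $F$ is $C^2$ and semialgebraic. Its only critical points are its global minimizer $x^\star$ and the origin, which is not a local minimizer. For every $x_0$,
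\begin{equation}\label{eq:avoid}
\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bP(\|x_k-x^\star\|\le1)=0 .
\end{equation}
If moreover $b<4a$, then Assumption~\ref{hyp:tight} holds and, for every $\delta>0$,
\begin{equation}\label{eq:saddle}
\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bP(\|x_k\|>\delta)=0 .
\end{equation}
\end{theorem}

For $2a<b<4a$, this example satisfies all the hypotheses of \cite[Th.~4.5]{BB}. In this range, the set $\cS$ in \eqref{eq:BB} cannot be replaced by the set of local minimizers, even with nondegenerate noise.

\section{Related Works}\label{sec:related}

Our starting point is \eqref{eq:BB}, which is derived in \cite{BB} from a limiting differential equation and from the constant stepsize theory of Fort and Pag\`es \cite{FP}. The energy used below is a version of the Lyapunov function of \cite{BB}. For decreasing stepsizes, avoidance of traps by adaptive methods is proved in \cite{BBHS,GG}. There, a trap is a critical point whose Hessian has a negative eigenvalue. Escape from degenerate saddles by a noisy gradient recursion is studied in \cite{Hand}.

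The conclusion closest to ours is that of Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM}. For stochastic gradient descent with sub-Gaussian, nondegenerate noise, they show that invariant laws concentrate on the minimizing components of $\cS$, without a strict saddle assumption. They also identify the preferred components, which we do not attempt. The idea of comparing the costs of leaving the different components comes from their work and from \cite{FW}. Their large deviations principle requires exponential moments, and Th.~\ref{th:counter} shows that for \adam\ the conclusion itself can fail without them.

It is well known that the condition $\alpha^2<\beta$ bounds the \adam\ update, see e.g.\ \cite{RKK}. Jin and coauthors \cite{JLZ,JCC} use this self-normalization to localize the trajectory under second moment assumptions, with stretched exponential tails in \cite{JCC}. They tune the parameters to a finite horizon and bound averaged gradient norms. Residence of AdamW near a locally stable equilibrium, and escape from it, are studied in \cite{Res}. Nystr\"om \cite{Ny} proves ergodicity of a diffusion model inspired by \adam. To our knowledge, neither \eqref{eq:last} nor a threshold for the selection of minimizers appears in these works. The separation of large and moderate samples, and the counting of the large samples needed to leave a well, are borrowed from the theory of heavy-tailed perturbations \cite{IP,WR}.

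Gradient noise can attract the iterates to a saddle at which it degenerates \cite{CKYG}. In our example the noise does not degenerate. The saddle is instead surrounded by an entropic barrier in the sense of \cite{Zw}. We quantify this barrier with a weighted form of the balance $u^2-y^2$, familiar from \cite{DHL}.

\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

All estimates are stated for $\gamma$ small enough. They are uniform in the starting time, so they also apply at stopping times. The proof of Th.~\ref{th:window} compares two probabilities. Raising the energy by a fixed amount has probability at most $e^{-L(\gamma)/\sqrt\gamma}$ (Prop.~\ref{prop:confine}). Reaching $\cM$, past any number of saddles, has probability at least $e^{-C/\sqrt\gamma}$ (Prop.~\ref{prop:reach}).

\subsection{Preliminaries}

\subsubsection{The critical set}

\begin{lemma}\label{lem:tame}
Assumption~\ref{hyp:paths} holds if $F$ is $C^1$ and its restriction to each ball is definable in an o-minimal structure over the real field.
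\end{lemma}
\begin{proof}
A continuous definable function on a compact definable set becomes affine on each simplex after composition with a suitable definable homeomorphism from a finite simplicial complex \cite[Th.~4.5]{Coste}. Apply this to $\|\nabla F\|$ on a closed ball centered at $x^*$. Call $\Upsilon$ the homeomorphism and put $w^*=\Upsilon^{-1}(x^*)$. The image $U$ of the union of the closed simplices containing $w^*$ is a neighborhood of $x^*$.

For $x=\Upsilon(w)\in U$, the norm of $\nabla F$ along $t\mapsto\Upsilon((1-t)w+tw^*)$ equals $(1-t)\|\nabla F(x)\|$. These paths form a bounded definable family. By the monotonicity and uniform finiteness theorems \cite[Ch.~2]{Coste}, their coordinates are piecewise monotone with a bounded number of pieces. Hence their lengths are bounded.
\end{proof}

\begin{lemma}\label{lem:geom}
Let Assumptions~\ref{hyp:model} and \ref{hyp:paths} hold. Each sublevel set of $F$ meets finitely many components of $\cS$. Each component $\Gamma$ is compact and $F$ is constant on it. Every $x$ close enough to $\Gamma$ is joined to every point of $\Gamma$ by a path of length at most $C$ on which $\|\nabla F\|\le C\|\nabla F(x)\|$. In particular, $|F(x)-F(\Gamma)|\le C^2\|\nabla F(x)\|$.
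\end{lemma}
\begin{proof}
Call two critical points equivalent if a rectifiable path in $\cS$ joins them. The classes are connected, and they are open in $\cS$ by Assumption~\ref{hyp:paths}. So they are the components, $F$ is constant on each, and a compact set meets finitely many. Coercivity makes them compact. To obtain the paths, cover $\Gamma$ by finitely many neighborhoods from Assumption~\ref{hyp:paths} and join their centers by fixed paths in $\Gamma$.
\end{proof}

\subsubsection{Energy estimates}

In this paragraph, $b<4a$ and $g_{k+1}=G(x_k,\xi_{k+1})$, where
\begin{equation}\label{eq:global}
\bE G(x,\xi)=\nabla F(x),\qquad \bE\|G(x,\xi)\|^2\le\sigma^2\quad(x\in\bR^d),\qquad\nabla F\text{ is Lipschitz}.
\end{equation}
The general case will be reduced to this one. Write $\eta_k=g_k-\nabla F(x_{k-1})$ and
\[
D_k=(1-\alpha^k)^{-1}\big(\varepsilon+\sqrt{\hat v_k}\big)^{-1},\qquad\text{so that}\qquad x_k=x_{k-1}-\gamma D_km_k .
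\]
Fix $b'\in(b,4a)$. Choose $t_0$ such that $e^{-at_0}<1/2$, $e^{-bt_0}<1/2$ and $b/(1-e^{-bt_0})<b'$. For $k\ge n_0$ we have $\hat v_{k+1}\ge\big(1-\frac{1-\beta}{1-\beta^{k+1}}\big)\hat v_k\ge(1-b'\gamma)\hat v_k$. Hence, with $\vartheta=(1-b'\gamma)^{-1/2}$,
\begin{equation}\label{eq:D}
(\varepsilon+\sqrt{2v_k})^{-1}\le D_k\le2/\varepsilon,\qquad D_{k+1}\le\vartheta D_k,\qquad\vartheta\alpha^2\le1-c\gamma .
\end{equation}
Let $\kappa=\gamma/(2\vartheta\alpha(1-\alpha))$, which tends to $1/(2a)$. Define
\[
V_k(m)=F(x_{k-1})+\kappa\ps{D_k,m^2},\qquad V_k=V_k(m_k),\qquad\chi_k=\|m_k\|+\|\nabla F(x_k)\| .
\]
Since $x_{k-1}=x_k+\gamma D_km_k$, we have for $k\ge n_0$
\begin{equation}\label{eq:VF}
|V_k-F(x_k)|\le C\chi_k^2,\qquad F(x_k)\le V_k+C\gamma\chi_k^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
For $k\ge n_0$, all $m,g\in\bR^d$ and $m'=\alpha m+(1-\alpha)g$,
\begin{multline*}
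V_{k+1}(m')-V_k(m)\le-c\gamma\ps{D_k,m^2}+\gamma\ps{D_km,g-\nabla F(x_k)}\\
+C\gamma\|D_k(m_k-m)\|+C\gamma^2\big(\|g\|^2+\|D_km_k\|^2\big).
\end{multline*}
\end{lemma}
\begin{proof}
We have $F(x_k)-F(x_{k-1})\le-\gamma\ps{\nabla F(x_k),D_km_k}+C\gamma^2\|D_km_k\|^2$. By \eqref{eq:D} and the choice of $\kappa$,
\[
\kappa\ps{D_{k+1},m'^2}\le\kappa\vartheta\alpha^2\ps{D_k,m^2}+\gamma\ps{D_km,g}+C\gamma^2\|g\|^2 .
\]
Add the two inequalities and use $\|\nabla F\|\le\sigma$.
\end{proof}

Put $\ell=\lceil1/\gamma\rceil$. A \emph{block} is a run of $\ell$ consecutive steps. Fix $R\ge32b\sigma^2/(1-e^{-b/2})$, so that $R\ge64\sigma^2$. We call a time $n\ge n_0$ \emph{calm} if $\|v_n\|_1\le R$. Constants may depend on $R$.

\begin{lemma}\label{lem:descent}
For every $n\ge n_0$,
\begin{equation}\label{eq:drift}
\bE_nV_{n+\ell}\le V_n-c\chi_n^2\1_{\{n\text{ calm}\}}+C\gamma .
\end{equation}
If $n$ is calm, then with conditional probability at least $1/2$,
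\begin{equation}\label{eq:success}
n+\ell\text{ is calm}\quad\text{and}\quad V_{n+\ell}\le V_n-c\chi_n^2+C\gamma .
\end{equation}
\end{lemma}
\begin{proof}
With sums over $n\le k<n+\ell$, let
\[
A=\gamma\sum\ps{D_k,m_k^2},\quad I^2=\gamma\sum\|m_k\|^2,\quad Q=\gamma\sum\|g_{k+1}\|^2,\quad\mathsf N=\gamma\sum\ps{D_km_k,\eta_{k+1}} .
\]
Apply Lemma~\ref{lem:energy} with $(m,g)=(m_k,g_{k+1})$, and absorb $\gamma^2\|D_km_k\|^2$ in the negative term. This gives
\begin{equation}\label{eq:block}
V_{n+\ell}-V_n\le-c_0A+\mathsf N+C\gamma Q .
\end{equation}
Let $w=\max_{j\le\ell}\|\gamma\sum_{i=1}^j\eta_{n+i}\|$. For $j<\ell$ we have $\|x_{n+j}-x_n\|\le CI$ and
\[
m_{n+j}=m_n+(1-\alpha)\sum_{0\le i<j}\big(\nabla F(x_{n+i})+\eta_{n+i+1}-m_{n+i}\big).
\]
Hence $\|m_n+(1-\alpha)j\nabla F(x_n)\|\le\|m_{n+j}\|+C(I+w)$. For any vectors $u,u'$ one has $\gamma\sum_{0\le j<\ell}\|u+j\gamma u'\|^2\ge c(\|u\|^2+\|u'\|^2)$. Squaring and summing therefore yields
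\begin{equation}\label{eq:obs}
\chi_n^2\le C(I^2+w^2).
\end{equation}

By the inequalities of Markov and Doob, each of the events $Q\le16\sigma^2$ and $w^2\le16\sigma^2\gamma$ has probability at least $7/8$. The Dubins--Savage inequality \cite{DS} states that a square integrable martingale starting at zero satisfies $\bP(\exists j:\mathsf N_j\ge s+t\langle\mathsf N\rangle_j)\le(1+st)^{-1}$ for $s,t>0$. Here the predictable quadratic variation is at most $C\gamma A$. Taking $t$ of order $1/\gamma$ and $s=7/t$ gives $\mathsf N\le c_0A/2+C\gamma$ with probability at least $7/8$.

Suppose that $n$ is calm and that these three events occur. Then $\|v_{n+j}\|_1\le\beta^jR+32b\sigma^2$ for $j\le\ell$. This is at most $2R$, and at most $R$ for $j=\ell$. By \eqref{eq:D} and \eqref{eq:obs}, $A\ge cI^2\ge c\chi_n^2-C\gamma$. Now \eqref{eq:block} gives \eqref{eq:success}. Since $A\ge0$ always, taking expectations in \eqref{eq:block} gives \eqref{eq:drift}.
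\end{proof}

A block satisfying \eqref{eq:success} is called a \emph{descent block}. The next lemma shows that calm times are frequent enough for a failed attempt to be repeated.

\begin{lemma}\label{lem:retry}
Let $n$ be calm and let $J$ be a stopping time of $(\cF_{n+j\ell})_{j\ge0}$. Let $k\ge1$ be an integer and $\pi\in(0,1]$. Suppose that $\bP_{n+j\ell}(J\le j+k)\ge\pi$ whenever $J>j$ and $n+j\ell$ is calm. Then $\bP_n(J>j)\le Ce^{-c\pi j/k}$ for all $j$, with $c,C$ independent of $k$ and $\pi$.
\end{lemma}
\begin{proof}
Put $Y_j=\sigma^2+\|v_{n+j\ell}\|_1$. Then $\bE_{n+j\ell}Y_{j+1}\le\beta^\ell Y_j+2(1-\beta^\ell)\sigma^2$. This is always at most $2Y_j$, and it is at most $e^{-c}Y_j$ if $n+j\ell$ is not calm. Let $\nu_j$ count the indices $i<j$ for which $n+i\ell$ is calm. Then $Y_je^{c(j-\nu_j)}2^{-\nu_j}$ is a supermartingale. So $\bP_n(\nu_j\le c'j)\le Ce^{-cj/2}$ for some $c'>0$.

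Let $j_1=0$, and let $j_{i+1}$ be the first calm index that is at least $j_i+k$. By induction, $\bP_n(j_i<\infty,\ J>j_i+k)\le(1-\pi)^i$. If $\nu_j>c'j$, then at least $c'j/k$ of the $j_i$ are smaller than $j$. Taking $i=\lceil c'j/k\rceil-1$ proves the result.
\end{proof}

\subsection{Proof of Th.~\ref{th:window}}

\subsubsection{Localization}

Fix $K$. Choose $h$ such that $F(x_n)\le h$ and $V_n\le h$ whenever $n\ge n_0$ and $z_n\in K$. Let $\mathsf B$ be a closed ball whose interior contains $\{F\le h+4\}$, and let $\Pi$ be the projection onto $\mathsf B$. Using a cutoff, choose $\tilde F$ with bounded Lipschitz gradient, equal to $F$ on $\mathsf B$ and larger than $h+4$ outside. After the time $n$ of item i), run \eqref{eq:adam} with
\[
G(x,\xi)=\nabla\tilde F(x)+\nabla f(\Pi x,\xi)-\nabla F(\Pi x).
\]
The two runs agree as long as $\tilde F(x_k)\le h+4$, and this will hold on the event that we construct. We thus work with the modified run and write $F$ for $\tilde F$.

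Condition \eqref{eq:global} now holds, and $x\mapsto G(x,\xi)$ is Lipschitz with values in $L^2$. Its range is relatively compact in $L^2$, so the variables $\|G(x,\xi)\|^2$ are uniformly integrable. Set
\[
\rho=\max\Big(\gamma,\ \sup_x\bE\big[\|G(x,\xi)\|^2\1_{\{\|G(x,\xi)\|>\gamma^{-1/2}\}}\big]\Big),\qquad\Lambda=\frac{\log(1/\rho)}{\sqrt\gamma}.
\]
Then $\rho\to0$, and $\rho\le\gamma^c$ under \eqref{eq:moment}. We take $R$ so large that $z_n\in K$ implies that $n$ is calm.

\subsubsection{Confinement}

Since $b<2a$, the ratio $\varrho=\alpha/\sqrt\beta$ satisfies $1-\varrho\sim(a-b/2)\gamma>0$. By the Cauchy--Schwarz inequality, for every $k\ge1$ and any sequence of gradients,
\begin{equation}\label{eq:self}
D_k(1-\alpha)\sum_{j=1}^k\alpha^{k-j}|g_j|\le\frac{1-\alpha}{1-\alpha^k}\Big(\frac{1-\beta^k}{1-\beta}\cdot\frac{1-\varrho^{2k}}{1-\varrho^2}\Big)^{1/2}\le C .
\end{equation}
Indeed, each of the three geometric sums is of order $\min(k,1/\gamma)$. In particular, $\|x_k-x_{k-1}\|\le C\gamma$. A single sample contributes much less. As $v_k\ge(1-\beta)\beta^{k-j}g_j^2$,
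\begin{equation}\label{eq:single}
D_k(1-\alpha)\alpha^{k-j}|g_j|\le C\sqrt\gamma\,\varrho^{k-j}\qquad(k\ge n_0,\ j\le k).
\end{equation}

\begin{lemma}\label{lem:climb}
Let $\theta>0$ and $H=\lceil\Lambda\rceil\ell$. There is $c>0$ such that, from any calm time $n$, the following holds with conditional probability at least $1-e^{-c\Lambda}$. For all $k\in[n,n+H]$ we have $F(x_k)\le V_n+\theta$, and also $V_k\le V_n+\theta$ if $k$ is calm.
\end{lemma}
\begin{proof}
Let $\theta'>0$ be a small constant. Call $j\in(n,n+H]$ \emph{large} if $\|g_j\|>\gamma^{-1/2}$, and let $\nu$ be the number of large indices. Each index is large with conditional probability at most $\gamma\rho$. Thus $\bE_n\rho^{-\nu/2}\le(1+\gamma\sqrt\rho)^H\le e^{2\Lambda\sqrt\rho}$, and
\begin{equation}\label{eq:count}
\bP_n(\nu>\theta'/\sqrt\gamma)\le e^{2\Lambda\sqrt\rho-\theta'\Lambda/2}\le e^{-\theta'\Lambda/4}.
\end{equation}
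Let $q_k=(1-\alpha)\sum_{j\le k,\ j\text{ large}}\alpha^{k-j}g_j$ and $m^\circ_k=m_k-q_k$. If $\nu\le\theta'/\sqrt\gamma$, then \eqref{eq:single} gives
\begin{equation}\label{eq:q}
\max_{n\le k\le n+H}\|D_kq_k\|+\gamma\sum_{k=n}^{n+H}\|D_kq_k\|\le C\theta' .
\end{equation}
By \eqref{eq:self}, $s_k:=\|D_km_k^\circ\|\le C$. Moreover $m_n^\circ=m_n$ and $m^\circ_{k+1}=\alpha m^\circ_k+(1-\alpha)g^\circ_{k+1}$, where $g^\circ_j=g_j\1_{\{\|g_j\|\le\gamma^{-1/2}\}}$. Lemma~\ref{lem:energy} yields
\[
V_{k+1}(m^\circ_{k+1})-V_k(m^\circ_k)\le Z_{k+1}+C\gamma\|D_kq_k\|,
\]
where
\[
Z_{k+1}=-c\gamma s_k^2+\gamma\ps{D_km_k^\circ,g^\circ_{k+1}-\nabla F(x_k)}+C\gamma^2(1+\|g^\circ_{k+1}\|^2).
\]
We have $\|\bE_kg^\circ_{k+1}-\nabla F(x_k)\|\le\sigma^2\sqrt\gamma$ and $\bE_k\|g_{k+1}^\circ\|^4\le\sigma^2/\gamma$. Therefore
\[
|Z_{k+1}|\le C_1\sqrt\gamma,\qquad\bE_kZ_{k+1}\le-c\gamma s_k^2+C\gamma^2,\qquad\bE_kZ_{k+1}^2\le C\gamma(\gamma s_k^2+\gamma^2).
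\]
Take $\lambda=\Lambda/(4C_1)$. As $\rho\ge\gamma$, we have $e^{\lambda|Z_{k+1}|}\le\gamma^{-1/4}$ and $\lambda\gamma^{3/4}\to0$. The inequality $e^t\le1+t+t^2e^{|t|}$ then gives $\bE_ke^{\lambda Z_{k+1}}\le e^{C\lambda\gamma^2}$. Since $\gamma^2H\to0$, the maximal inequality for nonnegative supermartingales shows that
\begin{equation}\label{eq:Z}
\bP_n\Big(\max_{k\le n+H}\sum_{j=n+1}^kZ_j>2\theta'\Big)\le e^{-\lambda\theta'} .
\end{equation}

Outside the events in \eqref{eq:count} and \eqref{eq:Z}, we have $V_k(m_k^\circ)\le V_n+C\theta'$ for all $k\in[n,n+H]$. Now $F(x_k)\le V_k(m^\circ_k)+C\gamma$. If $k$ is calm, then $D_k\ge c$, so $m_k$ and $m_k^\circ$ are bounded. In that case \eqref{eq:q} gives $V_k-V_k(m_k^\circ)=\kappa\ps{D_kq_k,m_k+m_k^\circ}\le C\theta'$. It remains to take $\theta'$ small.
\end{proof}

\begin{remark}\label{rem:bounded}
For items i) and ii), the condition $b<2a$ is used only in this lemma and in the bound $\|x_k-x_{k-1}\|\le C\gamma$. If $\nabla f$ is bounded on $\mathsf B\times\Xi$, then $G$ is bounded. In that case $m_k$ stays bounded after time $n$ and no index is large, so both facts hold for all $b<4a$.
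\end{remark}

\begin{proposition}\label{prop:confine}
Let $h_1<h_2\le h+3$. There is $c>0$ such that, from any calm time $n$ with $V_n\le h_1$, the following holds with conditional probability at least $1-e^{-c\Lambda}$. For all $k\in[n,n+e^{c\Lambda}]$ we have $F(x_k)\le h_2$, and also $V_k\le h_2$ if $k$ is calm.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:geom}, we may increase $h_1$ and choose $\theta\in(0,1)$ such that $h_1+\theta\le h_2$ and $[h_1-\theta,h_1+2\theta]$ contains no critical value. By \eqref{eq:VF} and compactness, $\chi_k$ is bounded below by a positive constant whenever $V_k\in(h_1,h_1+\theta]$.

Let $J$ be the first $j\ge1$ such that $n+j\ell$ is calm and $V_{n+j\ell}\notin(h_1,h_1+\theta]$. A descent block starting with energy in this interval lowers the energy by a fixed amount. So, from any calm index before $J$, a bounded number of consecutive descent blocks forces $J$ to occur. Lemma~\ref{lem:retry} gives $\bP_n(J>\lceil\Lambda\rceil)\le Ce^{-c\Lambda}$.

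Combine this with Lemma~\ref{lem:climb}. With probability at least $1-e^{-c'\Lambda}$, the required bounds hold on $[n,n+J\ell]$, and $n+J\ell$ is again a calm time with energy at most $h_1$. Repeat the argument $\lceil e^{c'\Lambda/3}\rceil$ times and take a union bound.
\end{proof}

\subsubsection{Leaving the saddles}

Let $\Gamma_1,\Gamma_2,\dots$ be the finitely many components of $\cS$ in $\{F\le h+2\}$. Choose $\delta_0>0$ such that the sets $U_i=\{\sd(\cdot,\Gamma_i)\le\delta_0\}$ are disjoint, lie in $\{F<h+3\}$, satisfy $U_i\cap\cS=\Gamma_i$, and have the path property of Lemma~\ref{lem:geom}. We first show that, where the gradient is of order $\sqrt\gamma$, the noise can produce any displacement of order $\sqrt\gamma$ in one block.

\begin{lemma}\label{lem:steer}
For all $A,\theta>0$ there is $\pi>0$ with the following property. Let $n$ be calm, $x_n\in U_i$ with $\Gamma_i\not\subset\cM$, $\chi_n\le A\sqrt\gamma$ and $\|y-x_n\|\le A\sqrt\gamma$. Then
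\[
\bP_n\big(n+\ell\text{ is calm},\ \|x_{n+\ell}-y\|+\|m_{n+\ell}\|<\theta\sqrt\gamma\big)\ge\pi .
\]
\end{lemma}
\begin{proof}
Otherwise, there is a sequence $\gamma\to0$, with times $n$, deterministic states $z_n$ and targets $y$ as in the statement, along which this probability tends to zero. After extraction, we may assume that
\[
x_n\to x^*\in\Gamma_i,\quad v_n\to v^*,\quad \frac{m_n}{\sqrt\gamma}\to P^*,\quad\frac{y-x_n}{\sqrt\gamma}\to X^*,\quad\gamma n\to t^*\in[t_0,\infty].
\]
By the Arzel\`a--Ascoli theorem, we may also assume that the maps $\Psi_\gamma(X)=\nabla F(x_n+\sqrt\gamma X)/\sqrt\gamma$ converge locally uniformly to a Lipschitz map $\Psi$. For $k\le\ell$, put $X_k=(x_{n+k}-x_n)/\sqrt\gamma$, $P_k=m_{n+k}/\sqrt\gamma$ and $W_k=\sqrt\gamma\sum_{j=1}^k\eta_{n+j}$. Then
\[
X_k=-\gamma\sum_{j=1}^kD_{n+j}P_j,\qquad P_k=P_0+(1-\alpha)\sum_{j=0}^{k-1}(\Psi_\gamma(X_j)-P_j)+\frac{1-\alpha}\gamma W_k .
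\]
Gr\"onwall's lemma gives $\max_k(\|X_k\|+\|P_k\|)\le C(1+\max_k\|W_k\|)$, which is bounded in $L^2$. Consequently,
\[
\max_{1\le k\le\ell}\bE\|g_{n+k}-G(x^*,\xi_{n+k})\|^2\to0 .
\]
Interpolate on the time scale $t=k/\ell\in[0,1]$. By Doob's inequality and Donsker's theorem, $W$ converges in law to a Brownian motion whose covariance is that of $G(x^*,\xi)$. This matrix is positive definite by Assumption~\ref{hyp:noise}. The last display also gives $\max_k\bE\|g_{n+k}^2-G(x^*,\xi_{n+k})^2\|_1\to0$. By the law of large numbers, $v_{n+k}$ therefore converges uniformly in probability to
\[
v(t)=e^{-bt}v^*+(1-e^{-bt})\,\bE G(x^*,\xi)^2,
\]
and $\|v(1)\|_1<R$. Hence $n+\ell$ is calm with probability tending to one. Also, $D_{n+k}$ converges uniformly in probability to a deterministic, continuous and positive function $D(t)$. By Gr\"onwall's lemma again, $(X,P)$ converges in law to the solution of
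\[
X(t)=-\int_0^tDP\,ds,\qquad P(t)=P^*+a\int_0^t(\Psi(X)-P)\,ds+aW(t),
\]
and this solution depends continuously on $W$ in the uniform norm.

Choose a continuous function $P$ with $P(0)=P^*$, $P(1)=0$ and $-\int_0^1DP\,ds=X^*$. The two equations then define $X$ and a continuous path $W$ with $W(0)=0$. A nondegenerate Brownian motion charges every uniform neighborhood of this path. So the open event $\|X(1)-X^*\|+\|P(1)\|<\theta/2$ has positive probability in the limit. This contradicts the portmanteau theorem.
\end{proof}

Put $r=M\sqrt\gamma$, where the constant $M$ is so large that every descent block with $\chi_n\ge r/2$ satisfies
\begin{equation}\label{eq:gain}
V_{n+\ell}\le V_n-c_1\chi_n^2 .
\end{equation}
We call $n$ \emph{settled} if it is calm, $\chi_n<r$, and $x_n\in U_i$ for some $\Gamma_i\subset\cM$.

\begin{proposition}\label{prop:reach}
If $n$ is calm and $V_n\le h+1$, then
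\[
\bP_n\big(n+j\ell\text{ is settled for some }0\le j\le C/\sqrt\gamma\big)\ge e^{-C/\sqrt\gamma}.
\]
\end{proposition}
\begin{proof}
Let $E_i=\{x\in U_i:\|\nabla F(x)\|\le r\}$. Let $y_i$ minimize $F$ on $E_i$, and put $\mu_i=F(y_i)$. For small $\gamma$, the set $E_i$ lies in the interior of $U_i$. Suppose that $\Gamma_i\not\subset\cM$. As $E_i$ is a neighborhood of $\Gamma_i$, we have $\mu_i<F(\Gamma_i)$. Then $y_i$ is not critical, so it is not interior to $E_i$. Therefore
\begin{equation}\label{eq:exit}
\|\nabla F(y_i)\|=r\qquad\text{if }\Gamma_i\not\subset\cM .
\end{equation}
We prescribe a sequence of at most $C/\sqrt\gamma$ blocks which ends at a settled time. Each block has conditional probability bounded below by a positive constant, so this proves the result. The sequence alternates two phases. By the Markov property, the state at the start of a phase may be treated as deterministic.

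\emph{Descent phase.} Start from a calm time with $V\le h+1$, and require descent blocks as long as $\chi\ge r$. We count these blocks. By \eqref{eq:VF}, compactness and Lemma~\ref{lem:geom}, there is $s_0\in(0,1]$ such that $V\le h+1$ and $\chi\le s_0$ imply $x\in U_i$ and $|V-F(\Gamma_i)|\le C\chi$ for some $i$. Since $V\ge\inf F$, at most $C$ blocks start with $\chi>s_0$, by \eqref{eq:gain}.

Let $s=2^{-j}s_0\ge r$, and consider the blocks starting with $s/2<\chi\le s$. Their initial energies are $c_1s^2/4$-separated, and each is within $Cs$ of one of the values $F(\Gamma_i)$. There are thus at most $C/s$ such blocks. Summing over $s$, the phase lasts at most $C/r$ blocks. It ends with $\chi<r$ and $x\in E_i$ for some $i$. If $\Gamma_i\subset\cM$, this time is settled and we stop.

\emph{Steering phase.} Otherwise, Lemma~\ref{lem:geom} provides a path from $x$ to $y_i$, through a point of $\Gamma_i$, of length at most $C$ and on which $\|\nabla F\|\le Cr$. The path stays within $\delta_0/2$ of $\Gamma_i$, because $\|\nabla F\|$ is bounded below on $\{\delta_0/2\le\sd(\cdot,\Gamma_i)\le\delta_0\}$. Mark at most $C/\sqrt\gamma$ points on it, with consecutive distances at most $\sqrt\gamma$ and ending at $y_i$. Require the event of Lemma~\ref{lem:steer} for each of these targets in turn, with some $\theta\le1$. The hypotheses of that lemma hold at every stage, with $A$ independent of $\theta$.

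At the end, \eqref{eq:exit} and the definition of $V$ give $\chi\ge r-C\theta\sqrt\gamma$ and $V\le\mu_i+C\theta\gamma$, with $C$ independent of $\theta$. Fix $\theta$ so small that $\chi\ge r/2$ and $V\le\mu_i+c_1r^2/8$. Require one more descent block. By \eqref{eq:gain}, it ends with
\begin{equation}\label{eq:below}
V\le\mu_i-c_1r^2/8 .
\end{equation}

\emph{Termination.} At the start of the steering phase, \eqref{eq:VF} gives $\mu_i\le F(x)\le h+1+C\gamma r^2$. So \eqref{eq:below} implies $V\le h+1$, and a new descent phase can start. If it ends in $E_{i'}$, then \eqref{eq:VF} and \eqref{eq:below} give $\mu_{i'}\le\mu_i-c_1r^2/8+C\gamma r^2<\mu_i$. No index is therefore used twice, and the number of phases is bounded.
\end{proof}

\subsubsection*{End of the Proof of Th.~\ref{th:window}}

Let $\Gamma_i\subset\cM$. Then $F\ge F(\Gamma_i)$ on an open neighborhood of $\Gamma_i$, and any point of equality there is critical. So, after decreasing $\delta\le\delta_0$, there is $\Delta>0$ such that
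\begin{equation}\label{eq:barrier}
F\ge F(\Gamma_i)+3\Delta\quad\text{on }\{\delta/2\le\sd(\cdot,\Gamma_i)\le\delta\},\qquad\text{for all }\Gamma_i\subset\cM .
\end{equation}

Let $z_n\in K$. Let $J$ be the first $j$ such that $n+j\ell$ is either settled, or calm with energy above $h+1$. By Prop.~\ref{prop:reach} and Lemma~\ref{lem:retry}, if the constant in $N_-$ is large enough, then
\[
\bP_n(J\ell>N_-)\le C\exp(-e^{1/\sqrt\gamma}).
\]
Since $\sqrt\gamma\Lambda\to\infty$, we have $N_-\le e^{c\Lambda}$ for any fixed $c$ and small $\gamma$. Apply Prop.~\ref{prop:confine} with $(h_1,h_2)=(h,h+1)$. It follows that, with probability at least $1-e^{-c\Lambda}$, the time $\tau=n+J\ell$ is settled, $\tau\le n+N_-$, and $F(x_k)\le h+1$ on $[n,\tau]$.

For small $\gamma$, a settled time satisfies $\sd(x_\tau,\Gamma_i)<\delta/2$ and $V_\tau\le F(\Gamma_i)+\Delta$ for some $\Gamma_i\subset\cM$. Apply Prop.~\ref{prop:confine} at $\tau$. With probability at least $1-e^{-c\Lambda}$, we have $F(x_k)\le F(\Gamma_i)+2\Delta<h+3$ during the next $e^{c\Lambda}$ steps. The steps have length at most $C\gamma$, so by \eqref{eq:barrier} the iterates stay within $\delta$ of $\Gamma_i$. On these events the modified and original runs agree. This proves i) with $L(\gamma)=c\log(1/\rho)$ for a small $c$, as well as the claim under \eqref{eq:moment}.

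For ii), let $A_k=\{z_k\in K,\ \sd(x_k,\cM)>\delta\}$, and let $B_k$ be its intersection with the event of i) at time $k$. Then $\bP(B_k)\ge\bP(A_k)/2$ for $k\ge n_0$. The events $B_k$ and $B_{k'}$ are disjoint if $N_-\le k'-k\le N_+$. So at most $N_-+1$ of them occur among any $\lfloor N_+\rfloor$ consecutive indices. The upper limit in ii) is thus at most $2(N_-+1)/\lfloor N_+\rfloor\le N_+^{-1/2}$.

Finally, consider the original run up to time $n_0$. By \eqref{eq:self} it stays in a fixed ball, on which $\|\nabla f(x,\xi)\|^2$ is uniformly integrable. Hence, with probability tending to one, $\gamma\|g_k\|^2\le1$ for all $k\le n_0$. The sum $\sum_{k\le n_0}\min(1,\gamma\|g_k\|^2)$ has a bounded compensator. Its martingale part has variance at most
\[
C\sup_x\bE\big[\|\nabla f(x,\xi)\|^2\min(1,\gamma\|\nabla f(x,\xi)\|^2)\big]\to0,
\]
the supremum being over that ball. Thus $\|v_{n_0}\|_1\le C$ with probability tending to one, and then $\|m_{n_0}\|\le C$ by \eqref{eq:self}. \qed

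\subsection{Proof of Th.~\ref{th:last}}

Given $\theta>0$, choose a compact $K$ with $\bP(z_n\in K)\ge1-\theta$ for all $n$ and all $\gamma<\gamma_0$. For large $k$, apply Th.~\ref{th:window}~i) at time $n=k-\lceil N_-\rceil$. This gives $\bP(\sd(x_k,\cM)>\delta)\le\theta+N_+^{-1}$. Let $k\to\infty$, then $\gamma\to0$, then $\theta\to0$. \qed

\subsection{Proof of Prop.~\ref{prop:tight}}

Here \eqref{eq:global} holds without modification. By convexity, $m_n$ and $\hat m_n$ are bounded in $L^8$ and $v_n$ is bounded in $L^4$, uniformly in $n$ and $\gamma$. In particular, $x_n-x_{n-1}$ is $O(\gamma)$ in $L^8$. Put $n_j=n_0+j\ell$ and $Y_j=V_{n_j}+\theta\|v_{n_j}\|_1$, where $\theta\in(0,1]$. The variables $\Delta_0=|Y_0|$ and $\Delta_j=|Y_j-Y_{j-1}|$ are bounded in $L^4$. By \eqref{eq:drift},
\[
\bE_{n_j}Y_{j+1}-Y_j\le C\gamma-c\chi_{n_j}^2\1_{\{n_j\text{ calm}\}}-\theta(1-\beta^\ell)(\|v_{n_j}\|_1-\sigma^2).
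\]
By \eqref{eq:VF} and the hypothesis at infinity, $\chi_n$ is bounded below when $V_n$ is large. Hence, for $\theta$ small, there is $A_0>0$ such that the right side is at most $-c$ on $\{Y_j>A_0\}$.

We use a last exit decomposition, as in \cite{PR}. Suppose that $Y_j>A>A_0$. Let $i$ be the smallest index such that $Y_i,\dots,Y_j$ all exceed $A_0$. Then
\[
\Delta_i+\sum_{k=i+1}^j(Y_k-\bE_{n_{k-1}}Y_k)\ge A-A_0+c(j-i).
\]
For fixed $i$, Burkholder's inequality bounds the fourth moment of the left side by $C(1+j-i)^2$. Therefore
\[
\bP(Y_j>A)\le C\sum_{s\ge0}\frac{(1+s)^2}{(A-A_0+cs)^4},
\]
which tends to zero as $A\to\infty$, uniformly in $j$ and $\gamma$. Since $Y_j\ge F(x_{n_j-1})$ and $F$ is coercive, the variables $x_{n_j-1}$ are tight. Every $x_n$ is at bounded $L^1$ distance from one of them. \qed

\section{Proofs of Section~\ref{sec:threshold}}\label{sec:proofs-counter}

\subsection{The Example}

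Write $x=(u,y)$. Choose $C^2$ functions $\phi,\psi,w$ on $\bR$, piecewise polynomial with finitely many pieces and affine near $\pm\infty$, such that:
\begin{itemize}
\item $\phi(t)=t^7$, $\psi(t)=t^2$ and $w(t)=t^4$ on $[-1,1]$;
\item $\phi'<0$ on $(-\infty,-3)$ and $\phi'>0$ on $(-3,\infty)\setminus\{0\}$;
\item $t\psi'(t)\ge0$, $\psi$ is constant near $\pm\infty$, and $tw'(t)>0$ for $t\ne0$.
\end{itemize}
Set $F(u,y)=\phi(u)+\psi(u)\psi(y)+w(y)$, so that
\[
F(u,y)=u^7+u^2y^2+y^4\qquad\text{on }[-1,1]^2 .
\]
The function $F$ is coercive and semialgebraic. Its gradient is bounded, Lipschitz, and bounded away from zero at infinity. For some $\lambda\ge1$ and all $(u,y)$,
\begin{equation}\label{eq:F}
\begin{gathered}
|\partial_uF|\le\lambda\min(|u|,1),\qquad\lambda^{-1}\min(|y|,1)^3\le\operatorname{sign}(y)\,\partial_yF\le\lambda\min(|y|,1),\\
\|\nabla F\|\le C(u^6+|u|y^2+u^2|y|+|y|^3).
\end{gathered}
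\end{equation}
The critical points are the origin and $x^\star=(-3,0)$. Fix the constants
\[
s=\frac7{1-2a/b},\qquad P=s(p+1)+3,\qquad N=\lceil15(P+1)\rceil,\qquad\sigma_1=200\lambda(1+1/a).
\]
Put $\bar D_i=(\varepsilon+\sigma_i)^{-1}$ and $T_i=\bar D_i\sigma_i^2$, where $\sigma_2\ge\sigma_1$ is so large that
\begin{equation}\label{eq:temp}
T_2/2\ge(6N+1)T_1+1 .
\end{equation}
Let $\xi=(\zeta_1,\zeta_2,\Theta)$ have independent components. The variable $\zeta_i$ is uniform on $\{\pm\sigma_i\}$, and $\bP(\Theta>t)=(1+t/p)^{-p-1}$ for $t\ge0$. Thus $\bE\Theta=1$ and $\bE\Theta^p<\infty$. Let $\varphi$ be smooth, with $0\le\varphi'\le1$, $\varphi'=1$ on $(-\infty,-2]$ and $\varphi'=0$ on $[-1,\infty)$. Define
\[
f(x,\xi)=F(u,y)+\zeta_1u+\zeta_2y+(1-\Theta)\varphi(u).
\]
Assumptions~\ref{hyp:model} to \ref{hyp:noise} hold, as do the stated moment and covariance bounds. Below, $\zeta_k=(\zeta_{k,1},\zeta_{k,2})$ and $\Theta_k$ denote the samples at time $k$.

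The first coordinate of $g_k$ is bounded above, and the second is bounded. Hence
\begin{equation}\label{eq:speed}
u_k\ge u_{k-1}-C\gamma,\qquad|y_k-y_{k-1}|\le C\gamma .
\end{equation}

\subsection{Ejection from the Minimizer}

\begin{lemma}\label{lem:kick}
Let $K\subset\mathcal Z_+$ be compact, $n\ge\gamma^{-2}$, $z_n\in K$ and $u_n\le-2$. There is a deterministic $\tau\in(n,n+\gamma^{-2}]$ such that, with conditional probability at least $c\gamma^{s(p+1)}$,
\begin{equation}\label{eq:far}
u_\tau\ge\gamma^{-3},\qquad|y_\tau|\le\gamma^{-1},\qquad\|m_\tau\|+\|v_\tau\|\le\gamma^{-s}.
\end{equation}
\end{lemma}
\begin{proof}
The event $\gamma^{-s}\le\Theta_{n+1}\le2\gamma^{-s}$ has probability at least $c\gamma^{s(p+1)}$. Suppose that it occurs. Let $j$ be the smallest integer with $\beta^j\le\gamma^{2s}$, and put $\tau=n+1+j$. Then $j\le C\gamma^{-1}\log(1/\gamma)$. Since $\log\alpha/\log\beta\to a/b$, we have $\alpha^j\gamma^{-s}=\gamma^{-7+o(1)}$. So
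\[
m_{\tau,1}\le C-(1-\alpha)\alpha^j\gamma^{-s}\le-\gamma^{-5}.
\]
On the other hand, $\bE_{n+1}\|v_\tau\|_1\le C$ and $\bE_{n+1}\|m_\tau\|\le C\gamma^{1-s}$. With probability at least $1/2$, both norms are at most four times these bounds. In that case the step at time $\tau$ increases $u$ by at least $c\gamma^{-4}$. Together with \eqref{eq:speed}, this gives \eqref{eq:far}.
\end{proof}

\subsection{Trapping at the Saddle}

\begin{lemma}\label{lem:trap}
Let $H=\lceil\gamma^{-P}\rceil$. On the event \eqref{eq:far}, we have $\bP_\tau(u_k\ge-1\text{ for all }\tau\le k\le\tau+H)\ge1/2$.
\end{lemma}
\begin{proof}
The proof has four steps.

\emph{i) Typical noise.} Put $\omega=\sqrt\gamma\log(1/\gamma)$, $\tilde m_k=(1-\alpha)\sum_{\tau<j\le k}\alpha^{k-j}\zeta_j$ and $\bar m_k=m_k-\tilde m_k$. Consider the inequalities
\begin{equation}\label{eq:typical}
\|\tilde m_k\|\le\omega,\qquad\Big\|\gamma\sum_{j=i+1}^k\tilde m_j\Big\|\le\omega\sqrt{\gamma(k-i)}\quad(\tau\le i\le k).
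\end{equation}
The sum $\sum_{j=i+1}^k\tilde m_j$ is a combination of the $\zeta_l$ with weights in $[0,1]$ of total at most $k-i$. The squared weights in $\tilde m_k$ have total at most $1-\alpha$. By Hoeffding's inequality, the probability that \eqref{eq:typical} fails for some $k\le\tau+H$ is at most $CH^2e^{-c\log^2\gamma}$, which tends to zero. Let $\tau'$ be the first $k\ge\tau$ at which \eqref{eq:typical} fails, or $u_k<-1$, or $k=\tau+H$. It suffices to prove that $\bP_\tau(u_{\tau'}<-1)\to0$.

For $\tau\le k<\tau'$ we have $g_{k+1}=\nabla F(x_k)+\zeta_{k+1}$. Thus $\bar m_{k+1}=\alpha\bar m_k+(1-\alpha)\nabla F(x_k)$ and $|g_{k+1,i}^2-\sigma_i^2|\le C|\partial_iF(x_k)|$. After time $\tau_1=\tau+\lceil\gamma^{-2}\rceil$, the contributions of $(m_\tau,v_\tau)$ and of the bias correction are $O(e^{-c/\gamma})$. For $\tau_1\le k<\tau'$ it follows that $|\bar m_{k,i}|\le2\lambda$ and $c\le D_{k,i}\le2/\sigma_i$. Since $\beta\le\alpha$, we also have, for $\tau_1\le l\le k<\tau'$,
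\begin{equation}\label{eq:memory}
|\bar m_{k,i}|\le B,\quad|D_{k,i}-\bar D_i|\le CB,\quad\text{where } B=2\lambda\alpha^{k-l}+(1-\alpha)\sum_{j=l}^{k-1}\alpha^{k-1-j}|\partial_iF(x_j)| .
\end{equation}

\emph{ii) The coordinate $y$ is small.} We claim that, with $\tau_2=\tau+\lceil\gamma^{-3}\rceil$,
\begin{equation}\label{eq:y}
|y_k|\le\gamma^{2/9}\qquad(\tau_2\le k<\tau').
\end{equation}
Let $Y\in[\gamma^{2/9},1]$ and $l\ge\tau_1$, and suppose that $\min(|y_k|,1)\le Y$ on $[l,\tau')$. This holds for $Y=1$ and $l=\tau_1$. By \eqref{eq:F} and \eqref{eq:memory}, we have $|\bar m_{k,2}|\le2\lambda Y$ and $|D_{k,2}-\bar D_2|\le CY$ on $[l+\gamma^{-2},\tau')$.

Take $i\le k$ in this last interval, with $y_j\ge Y/4$ for $i\le j<k$. By \eqref{eq:F}, $\bar m_{j,2}\ge Y^3/(64\lambda)-3\lambda Y\alpha^{j-i}$ for $i<j\le k$. Put $t=\gamma(k-i)$ and split $Dm=D\bar m+\bar D\tilde m+(D-\bar D)\tilde m$. Then \eqref{eq:typical} gives
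\[
y_k-y_i\le\frac{12\lambda Y}{a\sigma_2}-cY^3t+C\omega\sqrt t+CY\omega t\le\frac Y8-\frac c2Y^3t .
\]
We used $\omega=o(Y^2)$ and $2Y^2\sqrt t\le Y+Y^3t$. The symmetric estimate holds when $y_j\le-Y/4$.

At the start of the interval, $|y|\le C/\gamma$ if $Y=1$, and $|y|\le Y$ otherwise. The steps of $y$ are $O(\gamma)$. So, unless $\tau'$ comes first, $y$ enters $(-Y/4,Y/4)$ within $C\gamma^{-2}$ steps, and afterwards $|y|\le Y/4+C\gamma+Y/8\le Y/2$. Iterating $O(\log(1/\gamma))$ times proves \eqref{eq:y}.

\emph{iii) Near the origin, the momentum is small.} Let $\tau\le k<\tau'$ with $|u_k|\le\gamma^{1/6}$. By \eqref{eq:speed} and \eqref{eq:far}, $k-\tau_2\ge c\gamma^{-4}$. Put $e_j=\alpha^{(k-j)/12}$ and $Z=\max_{\tau_2\le j\le k}e_j|u_j|$. By \eqref{eq:F}, \eqref{eq:typical} and \eqref{eq:memory} with $l=\tau_2$, we have $e_j|m_{j,1}|\le2\lambda Z+2\omega$ for $\tau_2\le j\le k$. Moreover $u_j=u_k+\gamma\sum_{i=j+1}^kD_{i,1}m_{i,1}$ and $\gamma\sum_{i>j}e_j/e_i\le13/a$. Therefore
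\[
Z\le\gamma^{1/6}+\frac{52}{a\sigma_1}(\lambda Z+\omega),\qquad\text{whence}\qquad Z\le2\gamma^{1/6}.
\]
With \eqref{eq:F} and \eqref{eq:y}, this gives $\|\nabla F(x_j)\|\le C\gamma^{5/9}\alpha^{-(k-j)/2}$ on $[\tau_2,k]$. Insert this bound in \eqref{eq:memory}. As $m$ and $D$ change by $O(\gamma)$ in the next step, we obtain
\begin{equation}\label{eq:small}
\|\nabla F(x_k)\|+\|D_{k+1}-\bar D\|\le C\gamma^{5/9},\qquad\|m_k\|+\|m_{k+1}\|\le C\omega .
\end{equation}

\emph{iv) The barrier.} We use the usual change of variables for momentum methods, and set
\[
X_k=x_k-\frac{\gamma\alpha}{1-\alpha}\bar Dm_k,\qquad\Phi_k=\frac{X_{k,1}^2}{\bar D_1}-\frac{X_{k,2}^2}{2\bar D_2}.
\]
Let $k$ be as in step iii). All the error terms below are bounded deterministically and uniformly in $k$. By \eqref{eq:adam} and \eqref{eq:small}, $X_k=x_k+O(\omega)$ and
\[
X_{k+1}-X_k=-\gamma\bar Dg_{k+1}-\gamma(D_{k+1}-\bar D)m_{k+1}=-\gamma\bar D(\nabla F(x_k)+\zeta_{k+1})+o(\gamma^2).
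\]
Put $S_{k+1}=X_{k,2}\zeta_{k+1,2}-2X_{k,1}\zeta_{k+1,1}$. Since $\omega\gamma^{5/9}=o(\gamma)$,
\[
\Phi_{k+1}-\Phi_k=\gamma\,(y\partial_yF-2u\partial_uF)(x_k)+\gamma S_{k+1}+\gamma^2(T_1-T_2/2)+o(\gamma^2).
\]
If $\Phi_k<\gamma^{2/5}$, this gives $\Phi_{k+1}\le2\gamma^{2/5}$.

Suppose instead that $\Phi_k\ge\gamma^{2/5}$. By \eqref{eq:y}, we then have $X_{k,2}^2=o(\Phi_k)$, $X_{k,1}^2=(1+o(1))\bar D_1\Phi_k$ and $2y_k^2\le u_k^2$. At $x_k$, it follows that
\[
y\partial_yF-2u\partial_uF=-14u^7-2u^2y^2+4y^4\le14\gamma^{7/6}.
\]
By \eqref{eq:temp}, $\Phi_{k+1}\le\Phi_k+\Delta$, where $\Delta=-6NT_1\gamma^2+\gamma S_{k+1}$. We have $|\Delta|=o(\Phi_k)$, $\bE_kS_{k+1}=0$ and $\bE_k\Delta^2\le5T_1\gamma^2\Phi_k$. Since $(1+t)^N\le1+Nt+N^2t^2$ for small $|t|$,
\[
\bE_k(\Phi_k+\Delta)^N\le\Phi_k^N\Big(1-\frac{6N^2T_1\gamma^2}{\Phi_k}+\frac{5N^2T_1\gamma^2}{\Phi_k}\Big)\le\Phi_k^N .
\]
In both cases, with $\Phi^+=\max(\Phi,0)$,
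\begin{equation}\label{eq:super}
\bE_k(\Phi_{k+1}^+)^N\le(\Phi_k^+)^N+(2\gamma^{2/5})^N .
\end{equation}

Let $\tau_3$ be the first time after $\tau$ with $u\le0$. On $\{\tau_3<\tau'\}$, we have $|u_{\tau_3}|\le C\gamma$ by \eqref{eq:speed}, so $\Phi_{\tau_3}\le C\omega^2$. Let $\tau_4$ be the minimum of $\tau'$ and the first time after $\tau_3$ with $|u|>\gamma^{1/6}$. Summing \eqref{eq:super} over $\tau_3\le k<\tau_4$ yields
\[
\bE_\tau\big[(\Phi_{\tau_4}^+)^N\1_{\{\tau_3<\tau'\}}\big]\le(H+1)(2\gamma^{2/5})^N .
\]
If $u_{\tau'}<-1$, then $\tau_3<\tau'$ and $|u_{\tau_4}|>\gamma^{1/6}$. By \eqref{eq:y} and \eqref{eq:small} at time $\tau_4-1$, this implies $\Phi_{\tau_4}\ge c\gamma^{1/3}$. Markov's inequality gives $\bP_\tau(u_{\tau'}<-1)\le C\gamma^{N/15-P}\le C\gamma$.
\end{proof}

\subsection*{End of the Proof of Th.~\ref{th:counter}}

Fix a compact $K\subset\mathcal Z_+$, and put
\[
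A_n=\{z_n\in K,\ u_n\le-2\},\qquad B_n=A_n\cap\{u_k\ge-1\text{ for all }n+\gamma^{-2}\le k\le n+H\}.
\]
By Lemmas~\ref{lem:kick} and \ref{lem:trap}, $\bP(B_n)\ge c\gamma^{s(p+1)}\bP(A_n)$ for $n\ge\gamma^{-2}$. At most $\gamma^{-2}+1$ of the $B_n$ occur among any $H$ consecutive indices. Hence
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bP(A_k)\le C\gamma^{P-2-s(p+1)}=C\gamma .
\]
The variables $(m_k,v_k)$ are bounded in $L^1$ uniformly in $k$ and $\gamma$, and $K$ is arbitrary. This proves \eqref{eq:avoid}.

Now let $b<4a$. Prop.~\ref{prop:tight} gives Assumption~\ref{hyp:tight}. Summing \eqref{eq:drift} along each residue class modulo $\ell$, we get
\[
\limsup_{n\to\infty}\frac1n\sum_{k=n_0}^n\bE\big[\chi_k^2\1_{\{k\text{ calm}\}}\big]\le C\gamma .
\]
Moreover $\bP(\|v_k\|_1>R)\le\sigma^2/R$, and $\chi_k$ is bounded below when $\sd(x_k,\cS)>\delta$. Letting $\gamma\to0$ and then $R\to\infty$ gives \eqref{eq:BB}. Since $\cS=\{0,x^\star\}$, this and \eqref{eq:avoid} prove \eqref{eq:saddle}. \qed

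\end{document}
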